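# A continuation algorithm of sublinear complexity for well-conditioned generalized complementarity problems and nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the function and Jacobian evaluations needed to solve two kinds of problems. The first is a square system whose Jacobian is Lipschitz and has its singular values in a fixed interval $[\sigma,\kappa\sigma]$. The second is a relatively strongly monotone or relatively uniform $P$ generalized complementarity problem with globally Lipschitz functions and Jacobians. The classical global bounds for Newton-type methods are linear in the Kantorovich number $h$. We show that this order is not optimal for any fixed condition number $\kappa$. A deterministic, parameter-free algorithm, with linearized subproblems solved exactly, reaches the region of quadratic convergence after $O((1+h)^{1-1/(100\kappa^2)})$ evaluations in every dimension. We also prove lower bounds, valid for randomized methods in sufficiently large dimension. For square systems they show that the optimal exponent of $h$ is $1-\kappa^{-\Theta(1)}$ as $\kappa\to\infty$ and $\Theta(\kappa-1)$ as $\kappa\to1$.

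**Keywords** Generalized complementarity problem · Fischer–Burmeister function · Relative monotonicity · Newton's method · Oracle complexity

## 1 Introduction

Let $f,g:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The generalized complementarity problem GCP$(f,g)$ asks for a point $x$ with

$$f(x)\ge0,\qquad g(x)\ge0,\qquad \langle f(x),g(x)\rangle=0. \tag{1.1}$$

The choice $g(x)=x$ gives the nonlinear complementarity problem (NCP), and $f=g=F$ gives the system $F(x)=0$. For background see Facchinei and Pang (2003).

### 1.1 Example applications

Tawhid et al. (2018) motivate (1.1) by traffic equilibria with nonadditive costs and by American options. When the functions in such a model come from a simulation, evaluating them can dominate the cost. We therefore measure a method by its number of evaluations.

### 1.2 Motivation and outline

Tawhid et al. (2018) solve (1.1) by descent on a merit function. For relatively monotone $f$ and $g$, with $g'$ nonsingular and level sets bounded, they show that accumulation points are solutions. They prove no rate, observe apparently linear convergence in experiments, and ask about quasi-Newton and conjugate gradient methods. The question behind these is how fast *any* method can be.

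For a strongly monotone NCP, the projection method halves the error in a number of steps that depends only on the condition number (Facchinei and Pang 2003). For monotone pairs, Le et al. (2026) obtain linear convergence by evaluating a generalized resolvent at each step. For methods based on linearization, global bounds also depend on the smoothness of the Jacobian; see Ueda and Yamashita (2012) for complementarity problems.

The model result concerns a system $F(x)=0$ whose Jacobian is $M$-Lipschitz and has singular values at least $\sigma$. Modified Gauss–Newton and damped Newton methods reach the region of quadratic convergence in $O(1+h)$ steps, where

$$h=M\|F(x^0)\|/\sigma^2$$

is the Kantorovich number (Nesterov 2007; Polyak and Tremba 2020). Yudin and Gasnikov (2026) give lower bounds for this global phase for methods of Gauss–Newton type, using instances built from a single equation. We know of no published bound that is independent of the dimension and sublinear in $h$ for every fixed condition number.

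Section 2 fixes the model and Sect. 3 places the GCP in it. Section 4 contains the algorithms and Sect. 5 the lower bounds.

### 1.3 Example of GCP functions

Fix $p>1$ and $\theta\in(0,1]$. We use the function of Hu et al. (2009),

$$\phi(a,b)=a+b-\big(\theta|a|^p+\theta|b|^p+(1-\theta)|a-b|^p\big)^{1/p}. \tag{1.2}$$

For $\theta=1$ this is the generalized Fischer–Burmeister function (Chen and Pan 2008). Put $\Phi_i(x)=\phi(f_i(x),g_i(x))$. Then (1.1) is equivalent to $\Phi(x)=0$, and $\frac12\|\Phi\|^2$ is a merit function.

Our results are easiest to state for square systems whose Jacobians have all singular values in $[\sigma,\kappa\sigma]$, with $\kappa>1$. For large $h$, the optimal worst-case number of evaluations needed to halve the residual, over all dimensions, lies between $c_\kappa h^{\beta(\kappa)}$ and $Ch^{\alpha(\kappa)}$, where

$$\alpha(\kappa)=\min\Big\{10(\kappa^2-1),\ 1-\frac1{100\kappa^2}\Big\},\qquad
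\beta(\kappa)=\max\big\{c\min(1,\kappa-1),\ 1-C\kappa^{-c}\big\}. \tag{1.3}$$

Here $c,C>0$ are absolute constants and $c_\kappa>0$ depends only on $\kappa$. Thus the condition number governs the exponent of $h$, and this exponent is strictly between $0$ and $1$. Corollaries 4.1 and 5.1 give the consequences for (1.1).

## 2 Preliminaries

Norms are Euclidean norms or the induced operator norms, and $f'$ is the Jacobian of $f$. An *evaluation* returns the problem functions and their Jacobians at one point. All other computation is exact and is not counted.

We use two notions from Tawhid et al. (2018, Definition 2.1).

**Definition 2.1** The functions $f,g$ are *relatively strongly monotone* with modulus $\mu>0$ if

$$\sum_i\,[f(x)-f(\tilde x)]_i\,[g(x)-g(\tilde x)]_i\ge\mu\|x-\tilde x\|^2\quad\text{for all }x,\tilde x.$$

They are *relatively uniform $P$-functions* with modulus $\mu$ if this holds with the sum replaced by the maximum.

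**Definition 2.2** A map $\Phi:\mathbb R^n\to\mathbb R^n$ is *$\kappa$-conditioned with Newton radius $\rho$* if the following hold.

(a) $\Phi$ is a bijection and, for some $\sigma>0$ and all $x,\tilde x$,

$$\sigma\|x-\tilde x\|\le\|\Phi(x)-\Phi(\tilde x)\|\le\kappa\sigma\|x-\tilde x\|. \tag{2.1}$$

(b) One evaluation at $x$ determines $\Phi(x)$ and, for each $y$, a point $\mathcal N(x,y)$ with

$$\|\Phi(\mathcal N(x,y))-y\|\le\|\Phi(x)-y\|^2/(2\rho). \tag{2.2}$$

The *Kantorovich number* of a starting point $x^0$ is $h=\|\Phi(x^0)\|/\rho$.

Suppose that $F'$ is $M$-Lipschitz and has its singular values in $[\sigma,\kappa\sigma]$ everywhere. By Hadamard's theorem, a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism (Ortega and Rheinboldt 1970). Hence $F$ satisfies (a). The Newton step $\mathcal N(x,y)=x+F'(x)^{-1}(y-F(x))$ satisfies (b) with $\rho=\sigma^2/M$.

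We write $\mathcal E(\kappa,h)$ for the class of such pairs $(F,x^0)$, in any dimension, whose Kantorovich number is at most $h$.

## 3 Conditioning of the GCP function

Put $c_\phi=2-(2\theta)^{1/p}>0$. We linearize $f$ and $g$ inside $\phi$, in the manner of Newton methods for nonsmooth equations (Ralph 1994).

**Proposition 3.1** *Let $f,g$ be $L$-Lipschitz with $M$-Lipschitz Jacobians. Suppose that they are relatively strongly monotone, or relatively uniform $P$-functions, with modulus $\mu$. Then $\Phi$ satisfies Definition 2.2 with*

$$\sigma=\frac{c_\phi\mu}{\sqrt2L},\qquad \kappa=\frac{4\sqrt2L^2}{c_\phi\mu},\qquad \rho=\frac{\sigma^2}{4M}.$$

*Proof* The subtracted term in (1.2) is a norm. It equals $1$ at $(1,0)$ and $(0,1)$, and $2-c_\phi$ at $(1,1)$. By the mean value theorem for convex functions, any increment $(A,B)$ of the argument gives

$$\Delta\phi=\xi A+\eta B,\qquad \xi,\eta\in[0,2],\quad \xi+\eta\ge c_\phi.$$

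In particular $\Phi$ is $4L$-Lipschitz. The identity

$$(\xi A+\eta B)(\eta A+\xi B)=(\xi+\eta)^2AB+\xi\eta(A-B)^2$$

gives $AB\le|\Delta\phi|\max(|A|,|B|)/c_\phi$. Apply this in each coordinate. Under either hypothesis, the Cauchy–Schwarz inequality yields

$$\mu\|x-\tilde x\|^2\le c_\phi^{-1}\sqrt2L\,\|x-\tilde x\|\,\|\Phi(x)-\Phi(\tilde x)\|.$$

This proves (2.1). The image of $\Phi$ is closed by (2.1) and open by invariance of domain, so $\Phi$ is onto.

The linearizations of $f,g$ at $x$ satisfy the same hypotheses. Therefore the system

$$\phi\big(f_i(x)+f_i'(x)d,\ g_i(x)+g_i'(x)d\big)=y_i,\qquad i=1,\dots,n,$$

has a unique solution $d$, and $\sigma\|d\|\le\|\Phi(x)-y\|$. Set $\mathcal N(x,y)=x+d$. Each linearization has error at most $M\|d\|^2/2$, so $\|\Phi(x+d)-y\|\le2M\|d\|^2$. This gives (2.2). ∎

## 4 A continuation algorithm

Throughout this section $\Phi$ satisfies Definition 2.2. Ordinary continuation follows the preimage of the segment from $\Phi(x^0)$ to $0$ in steps of size about $\rho$. We apply the secant predictor (Allgower and Georg 1990) at every dyadic scale, and correct it by a recursive call along a new segment.

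The following procedure has a tolerance $r>0$. Its arguments satisfy

$$\|\Phi(x)-y\|\le r,\qquad \|y'-y\|\le2^kr, \tag{4.1}$$

and an evaluation at $x$ is already available.

**Procedure** Track$(x,y,y',k)$.

*Step 1.* If $k\le0$, evaluate at $x'=\mathcal N(x,y')$. Return $x'$ if $\|\Phi(x')-y'\|\le r$, and otherwise abort all pending calls.

*Step 2.* Put $\bar y=(y+y')/2$ and $\bar x=\text{Track}(x,y,\bar y,k-1)$. Evaluate at the predictor $\hat x=2\bar x-x$.

*Step 3.* If $\|\Phi(\hat x)-y'\|\le2^{k-2}r$, accept the predictor and return Track$(\hat x,\Phi(\hat x),y',k-2)$. Otherwise reject it and return Track$(\bar x,\bar y,y',k-1)$.

Every returned point has residual at most $r$ with respect to its target. Hence all recursive calls satisfy (4.1).

**Algorithm 4.1**

*Step 0.* Choose $x^0$ and $\varepsilon>0$, evaluate at $x^0$, and set $k=0$. Stop as soon as an evaluated point satisfies $\|\Phi(x)\|\le\varepsilon$.

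*Step 1.* With $r=2^{-k}\|\Phi(x^0)\|$, compute $x=\text{Track}(x^0,\Phi(x^0),0,k)$. If the call aborts, go to Step 3.

*Step 2.* Repeat $x:=\mathcal N(x,0)$ for as long as each step at least halves $\|\Phi(x)\|$.

*Step 3.* Increase $k$ by one and go to Step 1.

The analysis rests on one observation. A rejected predictor certifies that the path bends, and a Lipschitz path in Euclidean space cannot bend at most scales and locations. This principle is familiar from quantitative differentiation (Jones 1990; Bates et al. 1999).

**Lemma 4.1** *Let $\lambda=2\big(1-1/(125\kappa^2)\big)$. A call of Track with $k\ge0$ uses at most $10\lambda^k$ evaluations.*

*Proof* Let $H=\Phi^{-1}$. If the call aborts, continue it in thought by returning $H(y')$ at every failed Step 1. This only increases the count.

The calls form a full binary tree, and each makes one evaluation. It therefore suffices to show that the number $\ell$ of leaves satisfies

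$$\ell\le\lambda^k\big(5-\|w\|^2\big),\qquad w:=\frac{\sigma\,(H(y')-H(y))}{2^kr}. \tag{4.2}$$

Note that $\|w\|\le1$. We use induction on $k$.

If $2^k<60\kappa$, then $k\le6\kappa$ and $(\lambda/2)^k\ge1-k/(125\kappa^2)\ge1/4$. Thus $\ell\le2^k\le4\lambda^k$, which gives (4.2). Now let $2^k\ge60\kappa$.

*Case (a): the predictor is accepted.* Since $\lambda\ge1.98$,

$$\ell\le5\lambda^{k-1}+5\lambda^{k-2}\le4\lambda^k.$$

*Case (b): the predictor is rejected.* Then $\sigma\|\hat x-H(y')\|>2^{k-2}r/\kappa$. By (2.1), both $\sigma\|x-H(y)\|$ and $\sigma\|\bar x-H(\bar y)\|$ are at most $r$. Hence

$$\sigma\|H(y')-2H(\bar y)+H(y)\|\ge\frac{2^kr}{4\kappa}-3r\ge\frac{2^kr}{5\kappa}.$$

Let $w_1,w_2$ be the vectors in (4.2) for the two subcalls. Then $w=(w_1+w_2)/2$ and $\|w_1-w_2\|/2\ge1/(5\kappa)$. By the parallelogram law,

$$\tfrac12\big(\|w_1\|^2+\|w_2\|^2\big)\ge\|w\|^2+\frac1{25\kappa^2}.$$

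Consequently

$$\ell\le2\lambda^{k-1}\Big(5-\|w\|^2-\frac1{25\kappa^2}\Big)\le\lambda^k\big(5-\|w\|^2\big).\qquad∎$$

**Theorem 4.1** *Let $\Phi$ be $\kappa$-conditioned with Newton radius $\rho$, and let $h=\|\Phi(x^0)\|/\rho$. Algorithm 4.1 stops after at most*

$$C(1+h)^{1-1/(100\kappa^2)}+\log_2\log_2(4+\rho/\varepsilon)$$

*evaluations, where $C$ is an absolute constant.*

*Proof* Let $k_*$ be the least $k\ge0$ with $2^k\ge2h$. At stage $k_*$ we have $2r\le\rho$. Every Newton step inside Track then starts with residual at most $2r$ and, by (2.2), ends with residual at most $r$. So Track does not abort, and it returns a point with $\|\Phi(x)\|\le\rho$.

Once Step 2 of any stage reaches such a point, it never fails. After $j$ further steps the residual is at most $2\rho\cdot2^{-2^j}$. This accounts for the double logarithm, up to an additive constant.

Before that, Step 2 takes at most $k_*+1$ steps in each stage. The remaining count is therefore at most

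$$1+(k_*+1)^2+\sum_{k\le k_*}10\lambda^k=O(\lambda^{k_*}).$$

Finally, $2^{k_*}\le4(1+h)$ and $\log_2\lambda\le1-1/(100\kappa^2)$. ∎

Combining this with Proposition 3.1 gives the following.

**Corollary 4.1** *Under the hypotheses of Proposition 3.1, put $h=8ML^2\|\Phi(x^0)\|/(c_\phi\mu)^2$. Algorithm 4.1 finds a point within distance $\varepsilon/\sigma$ of the unique solution of GCP$(f,g)$ in at most*

$$C(1+h)^{1-c_\phi^2\mu^2/(3200L^4)}+\log_2\log_2(4+\rho/\varepsilon)$$

*evaluations.*

When $\kappa$ is near $1$, much longer predictors are safe. This reflects the rigidity of near-isometries studied by John (1961).

**Theorem 4.2** *Let $1<\kappa^2\le6/5$ and $h\ge1$. A deterministic method, given $\kappa$ and $h$, halves the residual of every problem in $\mathcal E(\kappa,h)$ with at most $4h^{10(\kappa^2-1)}$ evaluations.*

*Proof* Scale $F$ so that $\sigma=1$. We first show that

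$$\|F(x+d)-2F(x)+F(x-d)\|\le2(\kappa^2-1)\|d\|. \tag{4.3}$$

Translate so that $x=0$ and $F(0)=0$, and suppose that $s=F(d)+F(-d)\ne0$. Choose $w$ with $F(w)=-\|d\|s/\|s\|$. Then $\|w\|\le\|d\|$ and

$$4\|d\|^2+2\|d\|\|s\|\le\|F(d)-F(w)\|^2+\|F(-d)-F(w)\|^2\le4\kappa^2\|d\|^2,$$

which proves (4.3).

Put $D_j=2^{-j}(F(x+2^jd)-F(x))$. By (4.3), $\|D_{j+1}-D_j\|\le(\kappa^2-1)\|d\|$. With $m=\lfloor1/(5(\kappa^2-1))\rfloor$ it follows that $\|D_m-D_0\|\le\|D_0\|/5$. So if $D_0$ approximates a vector $2^{-m}v$ with relative error at most $1/4$, then $F(x+2^md)-F(x)$ approximates $v$ with relative error at most $1/2$.

We now define procedures $S_j(x,v)$ which, for $\|v\|\le2^{mj}\rho/2$, return $d$ with

$$\|F(x+d)-F(x)-v\|\le\|v\|/4.$$

Let $S_0$ be the Newton step. For $j\ge1$, move by $2^mS_{j-1}(x,2^{-m}v)$, which halves the error, and then repeat this once with the remaining error. Thus $S_j$ uses $2^j$ evaluations.

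Take $v=-F(x^0)$ and $j=\lceil\log_2(2h)/m\rceil$. Then $2^j\le4h^{1/m}$, and $1/m\le10(\kappa^2-1)$. ∎

## 5 Hard test problems

**Theorem 5.1** *There are absolute constants $c,C>0$ for which the following holds with $\beta(\kappa)$ as in (1.3). Let $\kappa>1$, and let $h$ be sufficiently large in terms of $\kappa$. In some dimension $n$ depending on $\kappa$ and $h$, every randomized method that halves the residual with probability at least $1/2$ on each problem in $\mathcal E(\kappa,h)$ needs at least $c_\kappa h^{\beta(\kappa)}$ evaluations in the worst case.*

The hard problems are binary trees of planar maps. Each level doubles the number of evaluations required. The difficulty is to keep the condition number from growing with the depth.

### 5.1 From planar maps to systems

**Definition 5.1** Let $R\ge2$ and $P\ge1$. Put $\omega(t)=1$ for $|t|\le1$ and $\omega(t)=P$ otherwise. An *$(R,P)$-gate* is a map $G:(a,b)\mapsto(u,z)$ of $\mathbb R^2$, with Lipschitz derivative, such that:

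(G1) $G$ is the identity near the segment $[-1,1]\times\{0\}$.

(G2) $|u|\le R$ whenever $|b|\le1$.

(G3) At every point the differentials satisfy

$$\omega(u/R)\,du^2+\frac{dz^2}P\le\omega(a)\,da^2+\omega(b)\,db^2,\qquad
\frac{da^2}{\omega(a)}+\frac{db^2}{\omega(b)}\le\frac{du^2}{\omega(u/R)}+P\,dz^2 .$$

(G4) $G(v)-G'(v)v$ is bounded on $\mathbb R^2$.

The inequalities (G3) telescope along a tree, like the dissipation inequalities of Willems (1972). In the next proof, the chain property, the random rotation and the soft truncation of queries follow Carmon et al. (2020).

**Lemma 5.1** *If an $(R,P)$-gate exists and $\kappa>P^2$, then the conclusion of Theorem 5.1 holds with the exponent $1/\log_2R$.*

*Proof* Let $G_j(v)=R^jG(v/R^j)$. Define maps $T_j$ of $\mathbb R^{2^j}$ as follows. The map $T_0$ is the identity. If $T_j(y')=(a,Z')$ and $T_j(y'')=(b,Z'')$ with $a,b\in\mathbb R$, then

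$$T_{j+1}(y',y'')=(u,Z',z,Z''),\qquad (u,z)=G_j(a,b).$$

*Conditioning.* Write $T_j(y)=(u,Z)$. Induction with (G3) gives

$$\omega(u/R^j)\,du^2+\frac{\|dZ\|^2}P\le P\|dy\|^2,\qquad
\frac{\|dy\|^2}P\le\frac{du^2}{\omega(u/R^j)}+P\|dZ\|^2.$$

So all singular values of $T_j'$ lie in $[1/P,P]$.

*Smoothness.* Let $M_G\ge1$ be a Lipschitz constant of $G'$. The map $T_k$ is a composition of $k$ layers. Layer $j$ applies $G_j$ to disjoint pairs of coordinates, so its derivative is $M_GR^{-j}$-Lipschitz.

The layers before layer $j$ form copies of $T_j$. The layers after it form a rescaled copy of $T_{k-j-1}$ on some coordinates and the identity on the others. Both compositions have derivatives of norm at most $P$. Telescoping the chain rule shows that $T_k'$ is Lipschitz with constant

$$\sum_jP^3M_GR^{-j}\le M_0:=2P^3M_G.$$

By (G4) and the chain rule, $D(y):=T_k(y)-T_k'(y)y$ is bounded for each $k$.

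*Chain property.* Choose $b_0\in(0,1]$ so that $G$ is the identity on $[-1,1]\times[-b_0,b_0]$. Let $O_t=\{y:|y_i|<b_0\text{ for }i>t\}$, let $\Pi_t$ be the projection onto the first $t$ coordinates, and put $E_j=T_j-\mathrm{id}$. We claim that $E_j=0$ on $O_0$ and that, for $t<2^j$ and $y\in O_t$,

$$|T_j(y)_1|\le R^j,\qquad E_j(y)=\Pi_{t+1}E_j(\Pi_{t+1}y). \tag{5.1}$$

This is clear for $j=0$. Consider $T_{j+1}$ on $O_t$.

- If $t<2^j$, then $T_j(y'')=y''$ and $|a|\le R^j$. The gate acts as the identity, so $E_{j+1}(y)=(E_j(y'),0)$.
- If $t\ge2^j$, then $y''\in O_{t-2^j}$. Hence $|b|\le R^j$, and (G2) gives $|u|\le R^{j+1}$. The inputs of the gate depend only on the first $t+1$ coordinates, and it changes only coordinates $1$ and $2^j+1\le t+1$.

This proves the claim.

*Random rotation.* Fix $k$, and put $N=2^k$ and $E=E_k$. Let $Q$ be a uniformly random $n\times N$ matrix with orthonormal columns $q_i$. For small $\eta>0$ define

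$$\ell(x)=\sqrt{1+\eta^2\|x\|^2},\qquad y=Q^Tx/\ell(x),\qquad F(x)=x+\ell(x)\,QE(y)-4R^kq_1,$$

and take $x^0=0$. Then

$$F'(x)=I+QE'(y)Q^T+QD(y)\nabla\ell(x)^T.$$

The map $x\mapsto y$ is $1$-Lipschitz and $\|y\|\le1/\eta$. On that ball $D$ is $(M_0/\eta)$-Lipschitz. Also $\|\nabla\ell\|\le\eta$, and $\nabla\ell$ is $\eta^2$-Lipschitz.

It follows that for small $\eta$, independently of $n$ and $Q$, the singular values of $F'$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$ and $F'$ is $3M_0$-Lipschitz. Since $\|F(0)\|=4R^k$, the Kantorovich number is at most $12\kappa M_0R^k$.

If $\|F(x)\|\le2R^k$, then $\|x\|\le6\sqrt\kappa R^k$, so $\ell(x)<2$ for small $\eta$. Moreover

$$\langle F(x),q_1\rangle=\ell(x)T_k(y)_1-4R^k.$$

By (5.1), no point with $y\in O_{N-1}$ halves the residual.

Consider a method with queries $x_1,\dots,x_{N-1}$ and output $x_N$. Run it with the $t$-th query answered using $\Pi_t\circ E\circ\Pi_t$ in place of $E$. In this run $x_t$ depends only on $q_1,\dots,q_{t-1}$ and the method's randomness. Hence, for $i\ge t$,

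$$\mathbb E\,\langle q_i,x_t/\ell(x_t)\rangle^2\le\frac1{\eta^2(n-N)}.$$

For large $n$, Chebyshev's inequality and a union bound show that, with probability above $1/2$, $y(x_t)\in O_{t-1}$ for all $t\le N$. These sets are open, so on this event (5.1) shows that all answers, including Jacobians, are those of $F$. The method then fails.

Thus at least $2^k$ evaluations are needed. Choose the largest $k$ with $12\kappa M_0R^k\le h$. ∎

### 5.2 A nearly isometric gate

We modify a slow logarithmic spiral, an example that goes back to John (1961).

**Lemma 5.2** *For small $\eta>0$ there is a $(12e^{1/\eta},\,1+O(\eta))$-gate.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth function $\chi:\mathbb C\setminus\{0\}\to[0,1]$, homogeneous of degree zero, equal to $1$ where $|b|\le|a|/2$ and to $0$ where $|a|\le|b|/2$. Put $\varrho=\chi|a|+(1-\chi)|b|$. This function is smooth away from $0$ and lies between $\frac12\max(|a|,|b|)$ and $\max(|a|,|b|)$.

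Fix a smooth function $\Theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\vartheta(t)=-\tfrac\pi2\Theta(\eta\ln(t/3)),\qquad \nu(t)=\arctan(t\vartheta'(t)),$$

$$G=e^{i\vartheta(\varrho)}\big(ae^{i(1-\chi)\nu(\varrho)}+ibe^{i\chi\nu(\varrho)}\big).$$

For $\varrho\le3$ this is the identity. For $\varrho\ge3e^{1/\eta}$ it is $(u,z)=(b,-a)$. For $\varrho\le3e^{1/\eta}$ we have $|G|\le R:=12e^{1/\eta}$. These facts give (G1), (G2) and (G4), and also (G3) where $|u|>R$.

The quantities $t\vartheta'$, $\nu$ and $t\nu'$ are $O(\eta)$, so $G'$ is within $O(\eta)$ of a rotation. Where $|b|\le1$ and $\varrho>3$,

$$G=ae^{i\vartheta(|a|)}+ibe^{i(\vartheta+\nu)(|a|)}.$$

There $\partial_aG$ is a real multiple of $e^{i(\vartheta+\nu)}$, and therefore

$$du^2+dz^2=db^2+(1+O(\eta))\,da^2.$$

The symmetric statement holds where $|a|\le1$ and $\varrho>3$. Together with the identity on $\varrho\le3$, this gives (G3) where $|u|\le R$. ∎

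### 5.3 A gate with ratio near two

For large $\kappa$ we need $R$ close to $2$. In this subsection $0<\delta<1/100$. We write $X\preceq Y$ if $X\le\delta^{-C}Y$ for an absolute constant $C$, and $X\approx Y$ if both $X\preceq Y$ and $Y\preceq X$.

**Lemma 5.3** *Let $J=(J_{ij})$ be a $2\times2$ matrix with $\|J\|\preceq1$ and $|\det J|\succeq1$. Suppose that for some $\tau\in[0,1]$,*

$$|J_{12}|,|J_{21}|\preceq\tau,\qquad 1-|J_{11}|\succeq\tau^2,\qquad 1-|J_{22}/\det J|\succeq\tau^2.$$

*Then for some $P\preceq1$, all vectors $\xi$ and $\xi'=J\xi$ satisfy*

$$\xi_1'^2+\xi_2'^2/P\le\xi_1^2+P\xi_2^2,\qquad \xi_1^2+\xi_2^2/P\le\xi_1'^2+P\xi_2'^2.$$

*Proof* Choose $1\le\Lambda\preceq1$ with $J_{11}^2\le1-\tau^2/\Lambda$, $|J_{12}|,|J_{21}|\le\Lambda\tau$ and $|J_{22}|\le\Lambda$. Young's inequality gives

$$\xi_1'^2\le\Big(1-\frac{\tau^2}{2\Lambda}\Big)\xi_1^2+3\Lambda^3\xi_2^2,\qquad
\xi_2'^2\le2\Lambda^2(\tau^2\xi_1^2+\xi_2^2).$$

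So the first inequality holds for every $P\ge4\Lambda^3$. The second follows because $J^{-1}$ satisfies the same hypotheses. ∎

**Lemma 5.4** *There is a $(2+11\delta,P)$-gate with $P\preceq1$.*

*Proof* We construct an odd map $(u,z)$ for which $1-\delta$ plays the role of the threshold $1$, and rescale at the end. Each piece below is extended by oddness. Subscripts denote partial derivatives, and $\det=u_az_b-u_bz_a$.

*The square.* Let $s(z)=\max(z/\delta-1,0)^2$. For $|a|\le1$ and $0\le b\le1$, define $z\in[0,1]$ and $u$ by

$$b=z+(a+1)s(z),\qquad u=-1+(a+1)\sqrt{1+s(z)^2}+\int_0^z\frac{s}{\sqrt{1+s^2}}.$$

This is the identity for $b\le\delta$. Differentiation shows that on all of $[-1,1]^2$, with $s=s(|z|)\preceq1$,

$$du=\frac{da+s\,db}{\sqrt{1+s^2}},\qquad dz=\gamma\,(db-s\,da),\qquad\gamma\approx1. \tag{5.2}$$

Here $\gamma=1/(1+(a+1)s')$ on the upper half. In particular,

$$da^2+db^2=du^2+\frac{dz^2}{\gamma^2(1+s^2)}. \tag{5.3}$$

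If $|b|\ge1-\delta$, then $|z|+2s\ge1-\delta$, which forces $s\ge1/5$.

*The horizontal arms.* For $|b|\le1$, put $e(b)=1+4\delta+b-u(1,b)$. By (5.2), $1\preceq e'\le1$. Also

$$u(1,-1)=\int_0^1\Big(1-\frac s{\sqrt{1+s^2}}\Big)\in[0,3\delta],$$

because the integrand is at most $\min(1,1/(2s^2))$. Hence $\delta\le e\le3$.

Define $\zeta$ by $\zeta(e(b))=z(1,b)$, and extend it to the left of $e(-1)$ by its tangent line. Then $\zeta'\approx1$ and $\zeta'$ is Lipschitz. For $a\ge1$ and $|b|\le1$, put $t=\max(2-a,0)^2$ and

$$u=1+4\delta+b-t^2e(b)+2\delta\int_1^at,\qquad z=\zeta\big(te(b)-\delta(a-1)\big).$$

This agrees with the square at $a=1$. With $m=|t'|e+\delta\approx1$,

$$du=2tm\,da+(1-t^2e')\,db,\qquad dz=\zeta'\,(-m\,da+te'\,db),\qquad \det=\zeta'm(1+t^2e'). \tag{5.4}$$

Since $u$ is nondecreasing in both variables, $|u|\le2+5\delta$ on the whole strip $|b|\le1$.

*The rest of the plane.* Let $R_0=2+6\delta$. For $b\ge1$, put $z(a,b)=z(a,1)$ and

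$$u(a,b)=\begin{cases}(2-b)\,u(a,1)+(b-1)R_0,&1\le b\le2,\\ R_0+b-2,&b\ge2.\end{cases}$$

Call the resulting map $G^\circ$. It is continuous, and has a Lipschitz derivative on each region cut out by the *break lines* $a=\pm1$, $b=\pm1$ and $b=\pm2$. By (5.2), (5.4) and the last formula, its one-sided Jacobians have the following properties.

(i) Everywhere, $0\le u_a,u_b,z_b,-z_a\preceq1$ and $\det\succeq1$.

(ii) If $|a|\le1+\delta$ and $|b|<1$, then $1-|u_b|\succeq1$ and $\det-|z_a|\succeq1$.

(iii) If $|a|<1$ and $|b|\ge1-\delta$, then $1-|u_a|\succeq1$ and $\det-|z_b|\succeq1$.

These properties persist for convex combinations of the one-sided Jacobians at a point. On a single break line, the two Jacobians share a column, so the determinant is affine between them. At a crossing only (i) is needed. There all four Jacobians have $u_b\succeq1$ and $-z_a\succeq1$, and any combination has $\det\ge u_b|z_a|$.

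*Smoothing.* Let $\chi(a,b)=1-\chi_1(a)\chi_2(b)$ be a smooth cutoff, equal to $1$ within $\delta/4$ of the break lines and to $0$ beyond $\delta/2$. For an even mollifier $\psi_\eta$ of radius $\eta$, set

$$G=\chi\,(G^\circ*\psi_\eta)+(1-\chi)G^\circ.$$

For fixed $\delta$ we have $G-G^\circ=O(\eta)$. Moreover, $G'(v)$ is within $O(\eta)$ either of $(G^\circ)'(v)$, or of a convex combination as above at a point within $2\eta$ of $v$.

Take $\eta$ small. Then $\|G-G^\circ\|_\infty\le\delta$, and $G$ satisfies the size and determinant bounds in (i). It satisfies (ii) for $|b|\le1-\delta$ and (iii) for $|a|\le1-\delta$.

After subtraction of a linear map, $G$ is independent of $a$ on each half-plane $\pm a\ge3$, and of $b$ on each half-plane $\pm b\ge3$. Therefore $G'$ is Lipschitz and (G4) holds.

*Verification.* We use the input threshold $1-\delta$ and the output threshold $(2+11\delta)(1-\delta)\ge2+8\delta$. Conditions (G1) and (G2) are immediate.

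Where $|u|$ exceeds the output threshold, we have $|b|>2+\delta$. There $du=db$, and $z$ depends only on $a$, with $|z_a|\approx1$. So (G3) holds. At all other points the weight of $du^2$ is $1$, and there are four cases.

- If $|a|,|b|\le1-\delta$, use (5.3).
- If $|b|\le1-\delta<|a|$, apply Lemma 5.3 to $(db,da)\mapsto(du,dz)$. For $|a|\le1+\delta$, use (ii) and $\tau=1$. For $|a|>1+\delta$, use (5.4) and $\tau=t$.
- If $|a|\le1-\delta<|b|$, apply Lemma 5.3 to $(da,db)\mapsto(du,dz)$, using (iii) and $\tau=1$.
- If $|a|,|b|>1-\delta$, the bounds in (i) suffice.

The required gate is $v\mapsto G((1-\delta)v)/(1-\delta)$. ∎

*Proof of Theorem 5.1* In Lemma 5.2, take $\eta$ to be a small multiple of $\min(1,\kappa-1)$. Lemma 5.1 then gives the exponent $c\min(1,\kappa-1)$.

For large $\kappa$, take $\delta=\kappa^{-c}$ in Lemma 5.4, with $c$ so small that $P^2<\kappa$. Lemma 5.1 gives the exponent $1/\log_2(2+11\delta)\ge1-8\delta$. Enlarging $C$ in (1.3) covers the remaining $\kappa$. ∎

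**Corollary 5.1** *Fix $K>1$. Consider the relatively strongly monotone problems of Proposition 3.1 with $L^2/\mu\le K$ and Kantorovich number at most $h$. For large $h$, in a dimension depending on $K$, $\phi$ and $h$, reducing $\|\Phi\|$ by the factor $c_\phi/8$ with probability at least $1/2$ requires $c_{K,\phi}\,h^{\beta(\sqrt K)}$ evaluations in the worst case, where $c_{K,\phi}>0$.*

*Proof* Take $f=g=F$, with $F$ from Theorem 5.1 and $\kappa=\sqrt K$. This pair is relatively strongly monotone with $L^2/\mu=K$.

Since $c_\phi|t|\le|\phi(t,t)|\le4|t|$, the stated reduction halves $\|F\|$. The Kantorovich number of $\Phi$ is at most $32K/c_\phi^2$ times that of $F$. ∎

## Final remarks

The problems in Corollary 5.1 are relatively monotone, have nonsingular $g'$ and have bounded level sets, as Tawhid et al. (2018) assume. Even so, no method solves them all at a linear rate determined by $L$ and $\mu$ alone. This separates GCP$(f,g)$ from the strongly monotone NCP. On the other hand, Corollary 4.1 shows that a bound on $L^2/\mu$ always saves a power of $h$ over Newton continuation.

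Our results count evaluations only. The guaranteed saving is small when $\kappa$ is large, and we have not tested the algorithm numerically. The following questions remain open.

- For large $\kappa$, the gap between $1$ and the optimal exponent lies between $1/(100\kappa^2)$ and $C\kappa^{-c}$. What is the exact power of $\kappa$?
- Lemma 4.1 uses the uniqueness of the path. Is a polynomial saving possible for underdetermined systems?
- Can the algorithm be adapted to penalized Fischer–Burmeister functions, which are not globally Lipschitz?
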